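# Beyond the Divide: Which Continuous Attention Kernels Are Injective for All Spanning Keys?

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention gives different weights to different queries whenever the keys affinely span $\mathbb R^d$. Han et al. showed that linear attention with a continuous feature map $\mathbb R^d\to\mathbb R^d$ does not. Their obstruction is a dimension count, which disappears with one extra feature. In this paper we classify, for $d\ge2$, all continuous kernels whose normalized attention is well defined and injective for every affinely spanning key set. When keys range over $\mathbb R^d$, the only such attention is Softmax, up to a re-encoding of the query and a key-dependent bias. On a convex open key domain there are exactly two families, one of exponentials and one of powers. Consequently, for **any finite number of continuous features**, linear attention with nonnegative scores that are not all zero gives identical weights to two queries for some spanning key set in $\mathbb R^d$. With more than $d$ features, "some" cannot be replaced by "every". For every key set we instead determine the optimal exponent of partial confusion between unit queries at an obtuse angle, assuming $m$ nonnegative features, large $d$, and $d\le m\le e^{cd}$.

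## 1 Introduction

Linear attention [2] replaces the Softmax score $\exp(q^\top k)$ by an inner product of $m$ features. This makes the cost linear in the number of tokens, but it often lowers accuracy.

Han et al. [1] proposed injectivity as one explanation. For fixed keys, they viewed attention as a map from a query to its weights. They proved that this map is injective for Softmax whenever the keys affinely span $\mathbb R^d$. Their main negative result, [1, Proposition 2], says that it is never injective for linear attention with a continuous feature map and $m=d$.

That result depends on the equality $m=d$. Normalization removes one degree of freedom, and $d$ query coordinates do not fit into the remaining $d-1$. The argument says nothing about wider feature maps or other kernels. Could one of them have the same guarantee as Softmax?

In this paper we answer this question for every $d\ge2$, assuming only continuity. We show that the guarantee forces the graphs of the log-scores to intersect as hyperplanes do. A central projection then straightens these graphs, and only two forms of kernel remain.

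Our contributions are as follows. **(1) Classification.** For $d\ge2$, we find all continuous kernels that are injective for every spanning key set in a convex open domain. On $\mathbb R^d$ this characterizes Softmax, up to query re-encoding and key bias. **(2) Non-injectivity at every width.** No continuous linear attention has this property on $\mathbb R^d$, whatever $m$ is. Exact confusion for *every* key set is forced precisely when $m\le d$. **(3) Partial confusion for every key set.** For nonnegative features, large $d$ and $d\le m\le e^{cd}$, some two unit queries at angle at least $\theta\in(\pi/2,\pi)$ share roughly a $(d/m)^{\sin^2(\theta/2)}$ fraction of their attention. This exponent is optimal.

## 2 Related Works

**Injectivity of Attention.** After [1], Fan et al. [3] and Meng et al. [4] designed mechanisms that restore the query magnitude lost in normalization. Feng et al. [5] prove injectivity of a Laplacian-kernel embedding, assuming that the keys already separate the queries. Other recent work studies recall capacity [6], the feature rank needed for a comparison task [7], and low-rank approximation of Softmax [8]. He and Yu [9] apply the Borsuk–Ulam theorem to attention states. Our question is which kernels are injective for all spanning keys.

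**Exponential and Power Families.** The two families we obtain are familiar. They are versions of the exponential and $\lambda$-exponential families [10]. Their logarithms are the bilinear and logarithmic costs, which are the constant-curvature examples in optimal transport [11]. Our level-set condition resembles a two-sided form of Loeper's maximum principle [12], so experts may expect such a dichotomy for smooth kernels. We are not aware of a classification under continuity alone. Our proof borrows invariance of domain from [1], central projection from classical projective geometry, and the Pexider and Cauchy equations from [13].

**Almost Disjoint Distributions.** Lee and Moharrami [14] bound the number of almost disjoint distributions on $m$ points. Applied to a spherical code, their result bounds partial confusion at acute angles. At a fixed obtuse angle such codes have bounded size. We therefore combine a split into concentrated and spread weights, in the spirit of [14], with reverse hypercontractivity [15, 16]. Our matching construction is a continuous version of spherical cap filters [17].

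## 3 Preliminaries

**Attention Formulation.** Throughout, $d\ge2$. Queries lie in a nonempty connected open set $U\subseteq\mathbb R^d$, and keys lie in a nonempty convex open set $\Omega\subseteq\mathbb R^d$. A *kernel* is a continuous function $\kappa:U\times\Omega\to\mathbb R$, and we write $\kappa_q=\kappa(q,\cdot)$. Given keys $K=(K_1,\dots,K_N)$, the attention function is

$$
\mathrm A_K(q)=\frac{[\kappa(q,K_1),\dots,\kappa(q,K_N)]^\top}{\sum_{j=1}^N\kappa(q,K_j)},
$$

defined wherever the normalizer is nonzero.

Softmax uses $\kappa=\exp(q^\top k)$. Linear attention, written $\mathrm L_K$, uses $\kappa=\phi(q)^\top\psi(k)$ with continuous $\phi,\psi$ taking values in $\mathbb R^m$. The setting of [1] is $\phi=\psi$ and $m=d$.

**Injective Property.** Fix $N\ge d+1$. A key set is *admissible* if it consists of $N$ distinct points of $\Omega$ that lie in no affine hyperplane. The latter condition is $\operatorname{rank}[K,\mathbf 1]=d+1$, the hypothesis used for Softmax in [1].

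A *collision* is an admissible $K$ together with queries $p\ne q$ for which $\mathrm A_K(p)$ and $\mathrm A_K(q)$ are defined and equal. We call $\kappa$ *universally injective* if $\mathrm A_K$ is defined and injective on $U$ for every admissible $K$.

We write $\mathrm{Aff}$ for the $(d+1)$-dimensional space of affine functions on $\mathbb R^d$.

## 4 Analysing Injectivity at Arbitrary Width

### 4.1 Universally Injective Kernels

Our main result is the following classification. All proofs are in the Appendix.

**Proposition 1** (Classification) *Let $d\ge2$ and $N\ge d+1$. A continuous kernel on $U\times\Omega$ is universally injective if and only if there are a continuous, nowhere zero function $b$ on $\Omega$ and a continuous map $q\mapsto g_q\in\mathrm{Aff}$ such that one of the following holds.*

- **(E)** *$\kappa(q,k)=b(k)\exp\big(g_q(k)/\ell(k)\big)$, where $\ell\in\mathrm{Aff}$ is positive on $\Omega$, and $g_p-g_q\notin\mathbb R\ell$ for $p\ne q$.*
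- **(P)** *$\kappa(q,k)=b(k)\,g_q(k)^\alpha$, where $\alpha\ne0$, every $g_q$ is positive on $\Omega$, and $g_p\notin\mathbb Rg_q$ for $p\ne q$.*

In particular, the property does not depend on $N$. An affine function that is positive on all of $\mathbb R^d$ is constant, so unrestricted keys leave only one form.

**Proposition 2** (Characterization of Softmax) *Let $d\ge2$ and $\Omega=\mathbb R^d$. A continuous kernel is universally injective if and only if*

$$
\kappa(q,k)=a(q)\,b(k)\exp\big(u(q)^\top k\big)
$$

*with $a>0$, $b$ nowhere zero and $u:U\to\mathbb R^d$ injective, all continuous.*

The factor $a$ cancels in the normalization, and $\log|b(k)|$ is a bias on the logit of key $k$. Thus Proposition 2 is a converse to [1, Proposition 1].

The assumption $d\ge2$ is needed. For $d=1$ the rank-two kernel $1+e^{q+k}$ is universally injective, because $\kappa_p/\kappa_q$ is strictly monotone for $p\ne q$.

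### 4.2 Consequences for Linear Attention

**Proposition 3** (Linear attention fails at every width) *Let $d\ge2$, $N\ge d+1$, and $\kappa(q,k)=\phi(q)^\top\psi(k)$ with continuous features of any finite dimension $m$.*

1. *If $\kappa$ is universally injective, it has form (P) with $\alpha$ a positive integer, and $m\ge\binom{d+\alpha}{d}$.*
2. *If $\Omega=\mathbb R^d$, some admissible key set has a collision or a vanishing normalizer.*
3. *If $\Omega=\mathbb R^d$, $\kappa\ge0$ and $\kappa\not\equiv0$, there is a collision.*

The exception in part 1 occurs: $(1+q^\top k)^n$ is universally injective when $U$ and $\Omega$ are the open unit ball.

Part 1 also applies to arbitrarily small balls on whose product $\kappa$ has no zero. Such balls contain a collision unless the kernel has exactly this power form there.

**An example.** Take $d=2$ and $\phi(x)=\psi(x)=(1,e^{x_1},e^{x_2})$. No two queries have proportional features, so the mechanism of [1] is absent. The keys $(0,\log3)$, $(\log2,\log2)$ and $(\log3,0)$ are not collinear. Nevertheless, every query $(t,t)$ gives all three the score $1+4e^t$, and hence receives uniform weights.

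**Normalization by subtraction.** Han et al. propose InLine attention, whose $j$-th weight is

$$
\phi(q)^\top\phi(K_j)-\frac1N\sum_{i=1}^N\phi(q)^\top\phi(K_i)+\frac1N .
$$

They prove injectivity under a rank condition on $\phi(K)$. Our classification shows when the condition on $K$ itself is enough.

**Proposition 4** (InLine attention) *Let $d\ge2$ and let $\phi:\mathbb R^d\to\mathbb R^m$ be continuous. InLine attention is injective for every admissible key set in $\mathbb R^d$ if and only if $\phi$ is affine and injective.*

The identity map, which is the default in [1], is therefore essentially the only choice with this guarantee.

### 4.3 Confusion for Every Key Set

Proposition 3 produces some key set with a collision, whereas [1, Proposition 2] holds for every key set. This change is unavoidable.

**Proposition 5** (Exact threshold)

1. *Let $m\le d$, with continuous features and arbitrary $K$. Every Euclidean $(d-1)$-sphere on which $\mathrm L_K$ is defined contains two antipodal queries with identical weights.*
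2. *For $m=d+1\le N$, the features $\phi(x)=\psi(x)=(1,e^{x_1},\dots,e^{x_d})$ make $\mathrm L_K$ injective on $\mathbb R^d$ for almost every $K$.*

Part 1 recovers [1, Proposition 2], because $\mathrm L_K$ has an open domain. It also shows that confusion survives the normalization of queries to unit length.

For $m>d$, partial confusion persists for every key set. For nonnegative weights, define

$$
\operatorname{ov}(p,q)=\sum_j\min\{\mathrm L_K(p)_j,\mathrm L_K(q)_j\}.
$$

This overlap equals $1$ for identical weights and $0$ for disjointly supported weights.

**Proposition 6** (Optimal exponent of partial confusion) *Fix $\theta\in(\pi/2,\pi)$ and $\zeta>0$, and put $s=\sin^2(\theta/2)$. There are $c,C>0$, depending only on $\theta$ and $\zeta$, such that the following hold for $d\ge C$ and $d\le m\le e^{cd}$.*

1. *Let $\phi,\psi:\mathbb R^d\to[0,\infty)^m$ be continuous. Let $K$ be a key set of any size for which $\mathrm L_K$ is defined on the unit sphere. Then some unit queries $p,q$ at angle at least $\theta$ satisfy $\operatorname{ov}(p,q)\ge c\,(d/m)^{s+\zeta}$.*
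2. *For some such $\phi=\psi$ and $K$, all unit queries at angle at least $\theta$ satisfy $\operatorname{ov}(p,q)\le C\,(d/m)^{s-\zeta}$.*

## 5 Conclusion

For $d\ge2$ and unrestricted keys, injectivity for all spanning key sets characterizes Softmax among continuous kernels, up to query re-encoding and key bias. No finite number of continuous features reproduces this guarantee. On smaller convex open key domains, the only linear attentions that have it are weighted integer powers of affine functions of the key.

# Appendix

## A Mathematical Proof

We repeatedly use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is a homeomorphism onto an open set.

### A.1 Proof of Proposition 1

**Lemma 1** (Flat level sets) *Let $F:\Omega\to\mathbb R$ be continuous, and suppose that every infinite level set of $F$ lies in a hyperplane. Then every nonempty level set equals $H\cap\Omega$ for a hyperplane $H$.*

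*Proof.* Level sets have empty interior, so $F$ is not constant. Let $\inf F<t<\sup F$. The set $\{F=t\}$ disconnects $\Omega$. Since $d\ge2$, it is infinite, and so it lies in a hyperplane $H$.

The function $F-t$ has constant sign on each convex piece of $\Omega\setminus H$. Both signs occur there, because $\{F<t\}$ and $\{F>t\}$ are nonempty open sets. Hence there are two pieces with opposite signs, and $F=t$ on $H\cap\Omega$ by continuity. In particular, $\{F<t\}$ is convex.

The set $\{F<\sup F\}$ is an increasing union of such sets, so it is open and convex. It is dense in $\Omega$, and an open convex set is the interior of its closure. It therefore equals $\Omega$. Thus the supremum is not attained, and by symmetry neither is the infimum. ∎

**Sheets.** Suppose that $\kappa>0$ has no collision, and put $f_q=\log\kappa_q$. We have $\mathrm A_K(p)=\mathrm A_K(q)$ exactly when $f_p-f_q$ is constant on $K$. An infinite set that lies in no hyperplane contains an admissible key set. Hence Lemma 1 applies to $f_p-f_q$ whenever $p\ne q$.

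Call $f_q+t$, for $(q,t)\in U\times\mathbb R$, a *sheet*. Sheets have two properties.

- **(S1)** Two sheets with different parameters agree either nowhere or exactly on a hyperplane section of $\Omega$. In particular, sheets that agree at two points agree on the whole chord of $\Omega$ through them.
- **(S2)** For affinely independent $k_0,\dots,k_d\in\Omega$, the map $(q,t)\mapsto(f_q(k_i)+t)_{i=0}^d$ is injective by (S1). It is therefore open.

**Lemma 2** (Positivity) *If $\kappa\ge0$ has no collision, then each $\kappa_p$ is either identically zero or strictly positive.*

*Proof.* Suppose that $\kappa_p(k_0)>0$. Choose open balls $V\ni p$ and $B\ni k_0$ with $\kappa>0$ on $V\times B$. Then (S1) and (S2) hold on $V\times B$.

Let $x\in\Omega\setminus B$, and choose $k_1\in B\setminus\{k_0\}$ on the segment $[k_0,x]$. By (S2), there is $(q,t)\in V\times\mathbb R$ such that $G=\kappa_p-e^t\kappa_q$ satisfies $G(k_0)=0$ and $G(k_1)>0$. Necessarily $q\ne p$. By (S1), the zero set of $G$ in $B$ is $H\cap B$ for a hyperplane $H$ containing $k_0$ but not $k_1$.

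Suppose that $G(y)=0$ for some $y\in\Omega\setminus H$. Take $y$ together with $N-1$ distinct points of $H\cap B$ that affinely span $H$. These keys are admissible, both normalizers are positive, and the scores of $p$ and $q$ are proportional. This would be a collision.

Hence $G$ has no zero on $[k_1,x]$, which misses $H$. It follows that $\kappa_p(x)>e^t\kappa_q(x)\ge0$. ∎

For the next two lemmas, assume that $\kappa>0$ has no collision, and fix $(q_*,k_1)\in U\times\Omega$. Subtracting $f_{q_*}$ from every sheet preserves (S1) and (S2). We may therefore normalize $f_{q_*}=0$, so that constant functions are sheets.

**Lemma 3** (Straightening) *With this normalization, there are an open ball $W\ni k_1$, a number $\eta>0$, and a continuous function $Z:W\times(-\eta,\eta)\to\mathbb R$, injective in its second argument, with the following property. For every sheet $S$ with parameters sufficiently near $(q_*,0)$, the function*

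$$
h_S(k)=Z(k,S(k))
$$

*is defined and affine on $W$.*

*Proof.* Complete $k_1$ to affinely independent points $k_0,\dots,k_d\in\Omega$. For $(k,k')$ near $(k_1,k_2)$ and $S=f_q+t$, consider

$$
(k,k',q,t)\longmapsto\big(k,k',S(k_0),S(k),S(k'),S(k_3),\dots,S(k_d)\big).
$$

By (S2), this is a continuous injection from an open subset of $\mathbb R^{3d+1}$ into $\mathbb R^{3d+1}$. Its image contains $(k_1,k_2,0,\dots,0)$.

Invariance of domain now gives $\eta>0$ and disjoint balls $W=B(k_1,\rho)$ and $W'=B(k_2,2\rho)$, with closures in $\Omega\setminus\{k_0\}$, such that the following holds. For all $k\in W$, $k'\in W'$ and $|z|,|z'|<\eta$, there is a sheet $R$ with

$$
R(k_0)=2\eta,\qquad R(k)=z,\qquad R(k')=z', \tag{1}
$$

whose parameters depend continuously on $(k,k',z,z')$.

*Definition of $Z$.* Given $(k,z)\in W\times(-\eta,\eta)$, take any sheet $R$ with $R(k_0)=2\eta$ and $R(k)=z$. It takes the value $\eta$ on the segment $[k_0,k]$. By (S1), the set $\{R=\eta\}$ is a hyperplane section that misses $k_0$. It can thus be written as

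$$
\{x\in\Omega:\xi_R^\top(x-k_0)=1\}.
$$

The segment meets this set at exactly one point $k_0+\tau(k-k_0)$, with $0<\tau<1$. Define

$$
Z(k,z)=1/\tau=\xi_R^\top(k-k_0). \tag{2}
$$

Any two choices of $R$ agree at $k_0$ and $k$, and hence on the segment. So $Z$ is well defined. It is continuous because, with the choice (1), $\tau$ is the unique zero in $[0,1]$ of a jointly continuous function.

If $Z(k,z)=Z(k,z')$, the corresponding sheets agree at $k_0$ and at the crossing point. By (S1) they agree at $k$, so $z=z'$.

*Affineness.* For parameters near $(q_*,0)$, we have $|S|<\eta$ on $W\cup W'$. Let $k\in W$ and $v\in B(k_2-k_1,\rho)$, so that $k+v\in W'$. By (1), some sheet $R$ with $R(k_0)=2\eta$ agrees with $S$ at $k$ and $k+v$. It then agrees with $S$ along that chord, and (2) gives

$$
h_S(x)=\xi_R^\top(x-k_0)\qquad\text{for }x\in W\cap(k+\mathbb Rv).
$$

Thus the continuous function $h_S$ is affine along every line in direction $v$. So $\partial_v^2h_S=0$ in the sense of distributions. This holds for an open set of vectors $v$, so the distributional Hessian vanishes and $h_S$ is affine. ∎

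Define $E_\gamma(z)=(e^{\gamma z}-1)/\gamma$ for $\gamma\ne0$, and $E_0(z)=z$. Each $E_\gamma$ has a real-analytic inverse on its range, and

$$
E_\gamma(z+t)=e^{\gamma t}E_\gamma(z)+E_\gamma(t). \tag{3}
$$

**Lemma 4** (Local normal form) *There are open balls $V\ni q_*$ and $W\ni k_1$, a number $\gamma$, and $\ell\in\mathrm{Aff}$ with no zero in $W$, such that $\ell\,E_\gamma(f_q-f_{q_*})$ is affine on $W$ for every $q\in V$.*

*Proof.* Normalize $f_{q_*}=0$ and use Lemma 3. The map $(q,t)\mapsto h_{f_q+t}$ is continuous near $(q_*,0)$. It is injective, because $h_S$ determines $S$ on $W$. It is therefore a homeomorphism onto an open subset of $\mathrm{Aff}$.

Write $h_z$ for the image of the constant sheet $z$. Choose a small open ball $\mathcal B$ around $h_0$ in this subset, and then $\delta>0$, so that:

- $h_z\in\mathcal B$ for $|z|<\delta$;
- Lemma 3 applies to $S+t$ whenever $h_S\in\mathcal B$ and $|t|<\delta$.

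Fix $|t|<\delta$. Since $Z(k,\cdot)$ is continuous and injective, we can write $h_{S+t}(k)=\Theta_k(h_S(k))$. Here $\Theta_k$ is continuous on the open interval $\{h(k):h\in\mathcal B\}$.

Take distinct $k,k'\in W$ with midpoint $\bar k$. Both $h_S$ and $h_{S+t}$ are affine, so

$$
\Theta_k(x)+\Theta_{k'}(x')=2\,\Theta_{\bar k}\!\left(\frac{x+x'}2\right)
$$

on the open convex set $\{(h(k),h(k')):h\in\mathcal B\}$.

Applying $\partial_x\partial_{x'}$ in the sense of distributions shows that $\Theta_{\bar k}$ is affine. The equation then shows that $\Theta_k$ and $\Theta_{k'}$ are affine with the same slope. Since $k$ and $k'$ were arbitrary, all the $\Theta_k$ have a common slope $\lambda(t)$.

Apply this to constant sheets and put $\Delta_z=h_z-h_0\in\mathrm{Aff}$. We obtain

$$
\Delta_{z+t}=\Delta_t+\lambda(t)\Delta_z\qquad(|z|,|t|<\delta). \tag{4}
$$

For $z\ne0$, the function $\Delta_z$ has no zero in $W$. Hence $\lambda$ is continuous and $\lambda(0)=1$. Consider two cases.

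1. $\lambda\equiv1$. Then (4) is Cauchy's equation, and $\Delta_z=z\ell$ for some $\ell\in\mathrm{Aff}$.
2. $\lambda\not\equiv1$. Exchanging $z$ and $t$ in (4) gives $(\lambda(t)-1)\Delta_z=(\lambda(z)-1)\Delta_t$. Hence $\Delta_z=(\lambda(z)-1)\ell_0$ for a fixed nonzero $\ell_0\in\mathrm{Aff}$. Substituting into (4) gives $\lambda(z+t)=\lambda(z)\lambda(t)$ whenever $|z|,|t|,|z+t|<\delta$. So $\lambda(z)=e^{\gamma z}$ with $\gamma\ne0$.

In both cases,

$$
Z(k,z)-Z(k,0)=\ell(k)E_\gamma(z)\qquad(|z|<\delta),
$$

where $\ell$ is affine and has no zero in $W$. For $q$ near $q_*$ we have $|f_q|<\delta$ on $W$. Therefore $\ell E_\gamma(f_q)=h_{f_q}-h_0$ is affine. ∎

**Proof of Proposition 1.**

*Sufficiency.* Kernels of form (E) or (P) have constant strict sign, so no normalizer vanishes. Equal weights for $p\ne q$ would make $\kappa_p/\kappa_q$ constant on $K$. Then $K$ would lie in the zero set of $g_p-g_q-t\ell$ in case (E), or of $g_p-tg_q$ in case (P), for some $t$. These affine functions are nonzero, so $K$ would not be admissible.

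For necessity, let $\kappa$ be universally injective.

*Step 1: the kernel has no zero.* Suppose that some $\kappa_q$ takes both signs. Translate a sufficiently small admissible configuration along a segment from a positive point to a negative point. Its normalizer vanishes somewhere on the way, which is a contradiction.

For a fixed admissible $K$, the normalizer has constant sign on the connected set $U$. After replacing $\kappa$ by $-\kappa$ if necessary, every $\kappa_q$ is therefore nonnegative and not identically zero. Lemma 2 gives $\kappa>0$.

*Step 2: analyticity in the key.* Fix $k_1\in\Omega$. The relation "$f_p-f_q$ is real-analytic near $k_1$" is an equivalence relation on $U$. By Lemma 4 its classes are open, so there is only one class. Since $k_1$ was arbitrary, every $f_p-f_q$ is real-analytic on $\Omega$.

*Step 3: continuation in the query.* Fix $(q_*,k_1)$ and take $\gamma,\ell$ from Lemma 4. Let $U_0$ be the interior of the set of $q$ for which $\ell E_\gamma(f_q-f_{q_*})$ is affine on $\Omega$. By Step 2, it is enough for this function to be affine on one ball. Hence $q_*\in U_0$.

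Let $q'\in U$ lie in the closure of $U_0$. Apply Lemma 4 at $(q',k_1)$ to obtain $V',W',\gamma',\ell'$. By (3),

$$
(q,t)\longmapsto h=\ell'E_{\gamma'}(f_q+t-f_{q'})\big|_{W'}
$$

maps $V'\times\mathbb R$ into $\mathrm{Aff}$. It is continuous and injective, so it is a homeomorphism onto a connected open set. For each $k\in W'$, the value

$$
f_q(k)+t=f_{q'}(k)+E_{\gamma'}^{-1}\big(h(k)/\ell'(k)\big)
$$

is a real-analytic function of $h$ on that set.

Put $M=\ell E_\gamma(f_q+t-f_{q_*})$. For fixed $k,k'\in W'$, the quantity

$$
M(k)+M(k')-2M\big((k+k')/2\big)
$$

is then real-analytic in $h$. By (3), it vanishes on the nonempty open set corresponding to $(V'\cap U_0)\times\mathbb R$. So it vanishes identically.

Thus $M$ is affine on $W'$ for every $q\in V'$, and hence on $\Omega$ by Step 2. This gives $q'\in U_0$. Since $U$ is connected, $U_0=U$.

*Step 4: the two forms.* Put $\tilde g_q=\ell E_\gamma(f_q-f_{q_*})\in\mathrm{Aff}$, which depends continuously on $q$.

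Suppose that $\ell$ vanished somewhere in $\Omega$. Every $\tilde g_q$ would vanish on $\{\ell=0\}\cap\Omega$ and would therefore be a multiple of $\ell$. Then $f_q-f_{q_*}$ would be constant, which is impossible for $q\ne q_*$. So we may take $\ell>0$ on $\Omega$.

If $\gamma=0$, we have (E) with $b=\kappa_{q_*}$ and $g_q=\tilde g_q$. If $\gamma\ne0$, set

$$
g_q=\ell+\gamma\tilde g_q=\ell\,e^{\gamma(f_q-f_{q_*})}>0 .
$$

Then (P) holds with $\alpha=1/\gamma$ and $b=\kappa_{q_*}\ell^{-\alpha}$. In both cases the condition on $p\ne q$ holds because $f_p-f_q$ is not constant. ∎

### A.2 Proof of Proposition 2

On $\mathbb R^d$, positive affine functions are constant. In case (P), all the $g_q$ would be proportional, which is excluded. In case (E), $\ell$ is constant, so we can write $g_q(k)/\ell=\log a(q)+u(q)^\top k$. The condition $g_p-g_q\notin\mathbb R\ell$ says exactly that $u(p)\ne u(q)$. ∎

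### A.3 Proof of Proposition 3

*Part 1.* Apply Proposition 1. The functions $\kappa_q/b$ span a space $\mathcal E$ of dimension at most $m$. Being finite-dimensional, $\mathcal E$ is closed under pointwise limits.

Let $\mathcal G=\{g_q+t\ell\}$ in case (E) and $\mathcal G=\{e^tg_q\}$ in case (P), with $(q,t)\in U\times\mathbb R$. These parametrizations are continuous and injective, so $\mathcal G$ is open in $\mathrm{Aff}$. For $g\in\mathcal G$, the space $\mathcal E$ contains $e^{g/\ell}$ or $g^\alpha$, respectively.

Differentiating $j$ times in any direction $h\in\mathrm{Aff}$ shows that $\mathcal E$ contains

$$
e^{g/\ell}(h/\ell)^j\qquad\text{or}\qquad \alpha(\alpha-1)\cdots(\alpha-j+1)\,g^\alpha(h/g)^j .
$$

The powers of a nonconstant continuous function on $\Omega$ are linearly independent. Finite dimension therefore forces case (P), with $\alpha$ a positive integer.

Taking $j=\alpha$ shows that $h^\alpha\in\mathcal E$ for every $h\in\mathrm{Aff}$. By polarization, these functions span all polynomials of degree at most $\alpha$. Hence $m\ge\binom{d+\alpha}d$.

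*Part 2.* Case (P) is impossible on $\mathbb R^d$. By part 1, $\kappa$ is not universally injective.

*Part 3.* Choose a ball $V\subseteq U$ such that $\kappa_q\not\equiv0$ for all $q\in V$. If there were no collision, Lemma 2 would give $\kappa>0$ on $V\times\mathbb R^d$. The kernel would be universally injective there, contradicting part 2. ∎

### A.4 Proof of Proposition 4

Queries $p$ and $q$ have equal InLine weights exactly when $(\phi(p)-\phi(q))^\top\phi(K_j)$ is independent of $j$. This is also the condition for equal weights under the positive kernel $\exp(\phi(q)^\top\phi(k))$.

Suppose that this kernel is universally injective. With $\tilde\phi=\phi-\phi(0)$, Proposition 2 gives

$$
\tilde\phi(q)^\top\tilde\phi(k)=(u(q)-u(0))^\top k .
$$

The vector $\tilde\phi(k)$ lies in the span of the vectors $\tilde\phi(q)$, and its inner product with each of them is linear in $k$. Hence $\tilde\phi$ is linear. Injectivity of $\phi$ is clearly necessary.

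Conversely, let $\phi(x)=Bx+v$ with $B$ injective. For $p\ne q$, the function $k\mapsto(p-q)^\top B^\top(Bk+v)$ is affine and nonconstant. It cannot be constant on an admissible key set. ∎

### A.5 Proof of Proposition 5

*Part 1.* The weight vectors lie in a linear space of dimension at most $m$, and their entries sum to one. They therefore lie in an affine space of dimension at most $m-1\le d-1$. By the Borsuk–Ulam theorem, every continuous map $S^{d-1}\to\mathbb R^{d-1}$ identifies two antipodal points.

*Part 2.* The determinant of $\phi(K_1),\dots,\phi(K_{d+1})$ is analytic in $K$. It is nonzero at $(0,e_1,\dots,e_d)$, so it is nonzero almost everywhere. For such $K$, the weights determine $\phi(q)$ up to a scalar. The first coordinate fixes that scalar, and the other coordinates determine $q$. ∎

### A.6 Proof of Proposition 6

Write $r=m/d$. All constants depend only on $\theta$ and $\zeta$.

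**Part 1.** Put $z=\sum_j\psi(K_j)$ and $w_i(q)=\phi_i(q)z_i/\phi(q)^\top z$. Then $\mathrm L_K(q)$ is a mixture, with weights $w_i(q)$, of the fixed distributions $(\psi_i(K_j)/z_i)_j$ for which $z_i>0$. Therefore

$$
\operatorname{ov}(p,q)\ge\sum_{i=1}^m\min\{w_i(p),w_i(q)\}. \tag{5}
$$

Choose $\rho\in(-\cos\theta,1)$ with $(1+\rho)/2<s+\zeta$, and put $\lambda=2/(1-\rho)$. Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E XY^\top=-\rho I$, and let $x,y$ be their directions. Bernstein's inequality for $\|X\|^2$, $\|Y\|^2$ and $X^\top Y$ gives, for large $d$,

$$
\Pr[\angle(x,y)<\theta]\le e^{-c_1d}. \tag{6}
$$

Gaussian reverse hypercontractivity [15, 16] states that $\mathbb E F(X)G(Y)\ge\|F\|_{1-\rho}\|G\|_{1-\rho}$ for nonnegative $F,G$. The sign of the correlation is immaterial, since $G$ may be reflected. For Borel $F:S^{d-1}\to[0,1]$ we have $F^{1-\rho}\ge F$, and hence

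$$
\mathbb E F(x)F(y)\ge(\mathbb EF(x))^\lambda. \tag{7}
$$

Set $n=\lfloor c_2d/\log(er)\rfloor$ for a small $c_2\in(0,1)$. Taking $c$ small and $d$ large ensures $1\le n\le m$. Since $n\log(2em/n)\le c_2(2+\log(2/c_2))d$, we can choose $c_2$ so that

$$
\binom{m+n-1}{n}\le(2em/n)^n\le\tfrac12e^{c_1d/\lambda}. \tag{8}
$$

Put $\varepsilon=\frac19(n/m)^{(1+\rho)/2}$ and $T=2\varepsilon/n$. For small $c$ and large $d$, we have $\varepsilon\ge1/(9m)\ge e^{-c_1d}$. Suppose that every pair at angle at least $\theta$ has overlap at most $\varepsilon$.

*Concentrated weights.* For $\nu\in\mathbb Z_{\ge0}^m$ with coordinate sum $n$, let $D_\nu$ be the set of unit queries with $w(q)\ge T\nu$ coordinatewise. By (5), any two points of $D_\nu$ have overlap at least $2\varepsilon$, so their angle is less than $\theta$. Equations (6) and (7) give $\Pr[x\in D_\nu]\le e^{-c_1d/\lambda}$. By (8), the union of these sets has probability at most $1/2$.

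*Spread weights.* Outside this union, $\sum_i\lfloor w_i/T\rfloor<n$. Hence $\sum_i(w_i-T)_+\le nT\le1/2$ there. The functions $F_i=\min\{w_i/T,1\}$ thus satisfy $\sum_i\mathbb EF_i\ge1/(4T)$.

By (5), (6), (7) and Jensen's inequality,

$$
2\varepsilon\ \ge\ \mathbb E\operatorname{ov}(x,y)\ \ge\ T\sum_i\mathbb EF_i(x)F_i(y)\ \ge\ Tm\,(4Tm)^{-\lambda}.
$$

Substituting $T=2\varepsilon/n$ gives $\varepsilon\ge\frac18(n/m)^{(1+\rho)/2}$, a contradiction.

So some pair at angle at least $\theta$ has overlap greater than $\varepsilon$. Finally, $n/m\ge c_2/(2r\log(er))$ and $(1+\rho)/2<s+\zeta$. Hence $\varepsilon\ge c\,r^{-s-\zeta}$.

**Part 2.** For bounded $r$, constant features suffice after enlarging $C$. So let $r$ be large. Below, $o(1)$ refers to $r\to\infty$, uniformly in $d$.

Put $\beta=32\log r/r$, and define $t>0$ by $e^{-t^2/(2(1-s))}=\beta$. Let $G$ be an $m\times d$ standard Gaussian matrix with rows $G_i$, and set

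$$
F_i(q)=\min\{1,(G_i^\top q-t)_+\}.
$$

For unit $q$, the mean $\mu=\mathbb EF_i(q)$ satisfies

$$
\mu\ge(2\pi)^{-1/2}e^{-(t+2)^2/2}=\beta^{1-s+o(1)}\ge\beta .
$$

If $\angle(p,q)\ge\theta$, then $\|p+q\|^2\le4(1-s)$. Therefore

$$
\mathbb E\min\{F_i(p),F_i(q)\}\le\Pr[G_i^\top(p+q)>2t]\le\beta .
$$

Take a $\beta/12$-net of the unit sphere. Take another inside the set of pairs at angle at least $\theta$, using the larger of the two Euclidean distances. By the volume bound, each net has at most $(25/\beta)^{2d}\le r^{2d}$ points.

At each point of the respective net, Chernoff's inequality gives

$$
\sum_iF_i(q)\ge\mu m/2,\qquad \sum_i\min\{F_i(p),F_i(q)\}\le2\beta m,
$$

except with probability at most $e^{-\beta m/8}=r^{-4d}$. Also $\|G\|\le3\sqrt m$, except with probability at most $e^{-m/2}$ [18]. By a union bound, some $G$ satisfies all these conditions.

For this $G$, we have $\|F(q)-F(q')\|_1\le3m\|q-q'\|$. Hence, for all unit queries and all pairs at angle at least $\theta$,

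$$
\sum_iF_i(q)\ge\mu m/4,\qquad\sum_i\min\{F_i(p),F_i(q)\}\le3\beta m .
$$

Choose $m$ distinct keys off the unit sphere. Set $\phi(K_i)=e_i$, and set $\phi=F$ on the sphere. By Tietze's theorem, $\phi$ extends to a continuous nonnegative map on $\mathbb R^d$. With $\psi=\phi$, we get $\mathrm L_K(q)=F(q)/\|F(q)\|_1$ on the sphere. The overlap at angle at least $\theta$ is then at most $12\beta/\mu\le r^{-s+o(1)}$. ∎

## B Limitations

The key sets that produce exact collisions in Proposition 3 can have measure zero, as Proposition 5 shows. The classification needs open query and key domains, so it does not cover tokens confined to a sphere. Proposition 6 assumes nonnegative features and large $d$, and it determines only the exponent. All results concern the weights of a single head, and we make no empirical claim about trained models.
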